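# WHEN DEPTH CAN BE TRADED FOR WIDTH: AN ENTROPY DICHOTOMY FOR CONTROLLABLE ANALYTIC FLOWS ON CLOSED STATE SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For which layers is a deep network better than every shallow one, however wide? We settle this for all state-transition models whose layers are flows of finitely many real-analytic vector fields acting controllably on a closed manifold. The competitors are arithmetic networks, that is, real circuits with gates $+,-,\times,\div$ and sign. Only two behaviors occur (Theorem 1). If every composition of layers has zero topological entropy, then one arithmetic network of depth $O(\log^2(k+m))$ and polynomial size evaluates all depth-$k$ models to $m$ bits. Otherwise, under a fixed input distribution, some depth-$k$ model stays a constant distance from every arithmetic network of depth $c\sqrt k$, of any size. The proof rests on a decomposition of Krohn–Rhodes type: up to a finite cover, a zero-entropy model in this class is a cascade of projective, distal and scalar blocks (Theorem 2). Scalar blocks may be nonlinear and exponentially sensitive, and we give a parallel algorithm for them. It also follows that the number of distinguishable trajectories in a model of this class grows either at most quasi-polynomially or exponentially with depth.

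## 1 INTRODUCTION

Sonoda et al. (2025) proposed to study depth through the semigroup generated by the layers, apart from any implementation. They bound the statistical cost of depth by covering numbers of word balls, and they balance it against the bias. This compares a depth-$k$ model with shorter compositions of the same layers. It leaves open whether a shallow, wide network could compute the same function and inherit the same generalization bound.

One direction of this question is familiar. Iterating a chaotic map creates more oscillations than a shallow network can reproduce (Telgarsky, 2016; Bu et al., 2020). The converse asks for much more. It requires a shallow implementation of an arbitrary nonlinear recurrence, starting only from the qualitative information that chaos is absent. Zero entropy gives no evident rate, and it allows Lipschitz constants that grow exponentially with depth.

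We prove this converse for controllable analytic flows on closed manifolds, with arithmetic networks as implementations. The class covers controllable neural ODEs on spheres and tori whose vector fields are trainable linear combinations of finitely many analytic features. We split any such model into indecomposable blocks. Cartan's classification shows that an infinite-dimensional block is either scalar or able to produce a horseshoe. We then evaluate each zero-entropy block in parallel.

Within this class, a single chaotic composition therefore forces polynomial depth, and without one, polylogarithmic depth suffices. In particular, equicontinuous and nilpotent layers, the statistically cheap cases of Sonoda et al., fall on the shallow side.

## 2 SETTING

### 2.1 STATE SPACE AND LAYERS (HYPOTHESIS CLASS)

Let $\mathcal X\subset\mathbb R^p$ be a connected real-analytic submanifold that is *closed*, meaning compact and without boundary. Let $V_1,\dots,V_r$ be real-analytic vector fields on $\mathcal X$. The layers are the time-one flows
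$$F:=\{f_\theta:=\exp(\theta_1V_1+\dots+\theta_rV_r)\mid\theta\in[-1,1]^r\}.$$
A *word* is a finite composition of layers, and $B(k,F)$ is the set of words of length at most $k$. The words form a group $G$. We assume that $F$ is *controllable*, that is, $G$ is transitive on $\mathcal X$.

The hypothesis class is $\mathcal H_k:=H\circ B(k,F)$, where $H$ consists of the linear readouts of norm at most one. Weights $\boldsymbol\theta=(\theta^1,\dots,\theta^k)$ and an input $x_0$ determine the hidden states $x_t=f_{\theta^t}(x_{t-1})$.

Constants $c,C>0$ and the degrees of polynomial bounds may depend on $\mathcal X$ and the $V_i$, and may change between lines.

### 2.2 ARITHMETIC NETWORKS (IMPLEMENTATION CLASS)

An *arithmetic network* is an acyclic circuit with real inputs, real constants, binary gates $+,-,\times,\div$ and the unary gate $\operatorname{sign}$. We put $a/0:=0$. Its *size* is the number of gates, and its *depth* is the length of a longest path.

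A conventional network with $L$ layers, width $W\ge2$ and a fixed piecewise polynomial activation is an arithmetic network of depth $O(L\log W)$.

### 2.3 ENTROPY

For fixed weights, put $d_{\boldsymbol\theta}(x_0,x_0'):=\max_{0\le t\le k}|x_t-x_t'|$. Writing $N$ for covering numbers, the number of distinguishable trajectories is
$$\mathcal N_k(\varepsilon):=\sup_{\boldsymbol\theta}N(\mathcal X,d_{\boldsymbol\theta},\varepsilon).$$
The topological entropy of a word $u$ is
$$h_{\rm top}(u):=\lim_{\varepsilon\to0}\limsup_{k\to\infty}\frac1k\log N\Big(\mathcal X,\max_{0\le j\le k}|u^jx-u^jx'|,\varepsilon\Big).$$
The value is the same with $\liminf$. We say that $F$ has *zero entropy* if $h_{\rm top}(u)=0$ for every word $u$.

## 3 MAIN RESULTS

**Theorem 1** (Entropy Dichotomy). *Let $F$ be a controllable family of analytic flows on a closed manifold, as in Section 2.1.*

**(A)** *Suppose that $F$ has zero entropy. For all $k,m\ge1$ there is an arithmetic network of depth $O(\log^2(k+m))$ and size $\operatorname{poly}(k,m)$ which, given any $x_0\in\mathcal X$ and any weights $\boldsymbol\theta$, outputs $x_1,\dots,x_k$ with error at most $2^{-m}$.*

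**(B)** *Suppose that some word has positive entropy. There are a probability measure $\mu$ on $\mathcal X$ and constants $c,\delta>0$ such that, for every large $k$, some $h\in\mathcal H_k$ satisfies*
$$\|h-\Phi\|_{L^1(\mu)}\ge\delta$$
*for every arithmetic network $\Phi$ of depth at most $c\sqrt k$.*

The proof is completed in Appendix D. Part (A) is the main contribution. Part (B) uses a standard counting method.

*Remark 1* (Generalization). In case (A), any learner over $\mathcal H_k$ has a shallow implementation whose risk, for a Lipschitz loss, differs by $O(2^{-m})$. In case (B), with absolute loss and teacher $h$, a conventional $L$-layer network has risk at least $\delta$ unless its width is $\exp(\Omega(\sqrt k/L))$.

**Corollary 1** (Growth Gap). *For $F$ as in Theorem 1, exactly one of the following holds.*

1. *$\mathcal N_k(\varepsilon)\le\exp(C\log^4(k/\varepsilon))$ for all $k\ge2$ and $0<\varepsilon\le1$.*
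2. *$\mathcal N_k(\varepsilon)\ge e^{ck}$ for some $\varepsilon>0$ and all large $k$.*

## 4 CASCADE ANALYSIS

### 4.1 CASCADES AND BLOCKS

Let $\mathfrak g$ be the Lie algebra generated by all pushforwards $g_*V_i$ with $g\in G$. It is usually infinite-dimensional. Below, *invariant* means invariant under all words, and covers are connected.

The fields $V_i$ lift to finite covers. They also descend to the leaf space of any invariant foliation with compact leaves (Lemma 1). Every sequence of layers thus acts on these spaces, and we use the symbols $G$ and $\mathfrak g$ there too. A *cascade* is a sequence of fibrations
$$\tilde{\mathcal X}=Z_\nu\to\dots\to Z_1\to Z_0=\{\mathrm{point}\},$$
where $\tilde{\mathcal X}$ is a finite cover of $\mathcal X$ and the $Z_j$ are the leaf spaces of strictly nested invariant foliations with compact leaves. The state in $Z_{j-1}$ evolves by itself and drives the state in the fiber above it.

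The *block* of a step $Z_j\to Z_{j-1}$ is the triple $(Y,\Gamma,\mathfrak l)$, where:

- $Y$ is one fiber;
- $\Gamma$ consists of the restrictions to $Y$ of the words preserving $Y$;
- $\mathfrak l$ consists of the restrictions to $Y$ of the fields in $\mathfrak g$ tangent to $Y$.

### 4.2 CONDITIONS FOR SHALLOW IMPLEMENTATION

**Condition C1 (Projective Block).** The algebra $\mathfrak l$ is finite-dimensional, and $y\mapsto\{A\in\mathfrak l\mid A(y)=0\}$ is an immersion of $Y$ into a Grassmannian of $\mathfrak l$.

**Condition C2 (Distal Block).** We have $\dim\mathfrak l=\dim Y$, and for every $\gamma\in\Gamma$ all eigenvalues of $\gamma_*\in GL(\mathfrak l)$ have modulus one.

**Condition C3 (Scalar Block).** Analytically $Y=\mathbb R^n/\Lambda$ for a lattice $\Lambda$, and every $\gamma\in\Gamma$ lifts to a map
$$(x,s)\mapsto(x+a,\ s+\sigma(x,s)),\qquad x\in\mathbb R^{n-1},\ s\in\mathbb R,$$
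with $\sigma$ periodic under $\Lambda$. For $n=1$ this allows all orientation-preserving analytic circle diffeomorphisms.

**Theorem 2** (Cascade Decomposition). *For $F$ as in Section 2.1, the following are equivalent.*

1. *$F$ has zero entropy.*
2. *$F$ has a cascade in which every block satisfies C1, C2 or C3.*
3. *The conclusion of Theorem 1(A) holds.*

Appendix B proves $1\Rightarrow2$, Appendix C proves $2\Rightarrow3$, and Appendix D proves $3\Rightarrow1$.

Table 1: The three blocks and their parallel evaluation.

| Block | $\dim\mathfrak l$ | Sensitivity in $k$ | Method |
|---|---|---|---|
| Projective | finite | up to exponential | matrix products |
| Distal | finite | polynomial | polynomial interpolation |
| Scalar | possibly infinite | up to exponential | interpolation from the time of greatest expansion |

## 5 EXAMPLES

All examples satisfy the assumptions of Section 2.1.

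### 5.1 EQUICONTINUOUS AND NILPOTENT LAYERS (A)

Equicontinuous words have zero entropy. If the $V_i$ generate a nilpotent Lie algebra, then each $u_*$ is unipotent on $\mathfrak g$. Since $\mathfrak g$ spans all tangent spaces, $\|Du^k\|\le C\|u_*^k\|$ grows polynomially, and the entropy is again zero. These are the mechanisms P1 and P2 of Sonoda et al.

### 5.2 TRIANGULAR FLOWS (A)

On the torus $\mathbb T^d$, take the coordinate fields together with finitely many analytic fields whose $i$th component depends only on the first $i$ coordinates. Forgetting the coordinates one at a time gives a cascade of scalar blocks. Thus autoregressive flows with a fixed ordering have shallow implementations, with no stability assumption.

### 5.3 UNIVERSAL LAYERS (B)

Suppose that $\dim\mathcal X\ge2$ and that words are $C^1$-dense among the diffeomorphisms isotopic to the identity. Some such diffeomorphism has a horseshoe, and horseshoes persist under $C^1$ perturbation. Hence (B) applies.

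### 5.4 ONE GROUP, TWO ACTIONS (A AND B)

The group $PSL_2(\mathbb R)$ acts on the projective line with zero entropy. Its action on the unit tangent bundle of a closed hyperbolic surface includes the geodesic flow, which has positive entropy. The abstract group of layers therefore does not decide between (A) and (B).

## 6 CONCLUSION

For controllable analytic flows on closed manifolds, positive entropy is the only obstruction to an arithmetic implementation of polylogarithmic depth and polynomial size. The architecture is fixed throughout, and we have not tracked the dependence on its dimension. The upper bound uses real constants and exact multiplication, division and comparison, so it is not a statement about ReLU gates alone. Noninvertible layers, nonsmooth layers and the exact exponent in (B) remain open.

# A LITERATURE OVERVIEW

**Lower bounds from dynamics.** Telgarsky (2016), Chatziafratis et al. (2020) and Bu et al. (2020) derive depth–width lower bounds from oscillations, periodic points and entropy. Part (B) belongs to this line and uses the sign counting of Warren (1968) and Goldberg & Jerrum (1995).

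**Cascades.** Krohn & Rhodes (1965) decompose finite automata, and Liu et al. (2023) use that decomposition to build shallow transformers. Krener (1977) and Fliess (1985) develop cascade decompositions of control systems, and Guillemin (1968) gives a Jordan–Hölder theory of formal transitive Lie algebras. Our Lemma 2 adapts the normalizer fibration of Tits (1962) and the basic fibration of Molino (1977).

**Parallel evaluation.** Tabulating and interpolating flow maps goes back to Nievergelt (1964), and Lemma 6 is a version of that method. Gonzalez et al. (2025) obtain $O(\log^2k)$ parallel time under a stability condition on Lyapunov exponents. Lemma 7 needs no such condition. It combines a barycentric Cauchy formula (see Austin et al., 2014) with a choice of maximal derivative reminiscent of Brody (1978).

**Networks as computers.** Kratsios et al. (2026) compile real circuits into neural networks, and Cotler & Rezchikov (2024) ask which dynamical systems simulate machines. Theorem 1(A) goes from a dynamical system to a circuit.

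**Present work.** We know of no earlier result that derives shallow implementability from zero entropy for a general class of nonlinear layers.

# B PROOF OF THEOREM 2: FROM ZERO ENTROPY TO A CASCADE

Finite covers preserve topological entropy (Bowen, 1971). Factors and compact invariant subsets do not increase it. If $F$ has zero entropy, so does every word on every space of a cascade, and so does every $\gamma\in\Gamma$.

## B.1 PRELIMINARIES

Let $Z$ be a space in a cascade. The orbit theorem (Sussmann, 1973) says that the orbits of a group generated by flows are immersed submanifolds, with tangent spaces spanned by the pushforwards of the generating fields. We use three facts.

**(O1)** The algebra $\mathfrak g$ spans every tangent space of $Z$. For fixed $z_0$, every point has a neighborhood carrying an analytic family of words $z\mapsto g_z$ with $g_z(z_0)=z$. To obtain it, compose a fixed word with the flows of pushforwards that form a basis. In particular, invariant distributions are analytic.

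**(O2)** Fields in $\mathfrak g$ are infinitesimal symmetries of every invariant distribution, and of every invariant conformal structure on such a distribution. This holds for the generators and passes to sums and brackets. Hence a field in $\mathfrak g$ that is tangent to a leaf of an invariant foliation at one point is tangent along the whole leaf.

**(O3)** For $A\in\mathfrak g$ and $z\in Z$, some word has the same 3-jet at $z$ as $\exp A$. Indeed, the lift of $A$ to the bundle of third-order frames is tangent to the $G$-orbits, so its flow preserves them.

**Lemma 1.** *(a) An invariant foliation with compact leaves is an analytic fibration over a closed manifold.*

*(b) Let $W\subset T_{z_0}Z$ have finite orbit under the stabilizer $G_{z_0}$, and suppose that $\{A\in\mathfrak g\mid A(z_0)\in W\}$ is a subalgebra. Then $W$ extends to an invariant foliation of a finite cover of $Z$.*

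*Proof.* (a) Choose $A_1,\dots,A_q\in\mathfrak g$ giving a basis of the normal space at one point of a leaf $\mathcal L$. By (O2) they do so along all of $\mathcal L$. Since $\mathcal L$ is compact, $(s,y)\mapsto\exp(\sum s_iA_i)(y)$ is a diffeomorphism from a small ball times $\mathcal L$ onto a neighborhood of $\mathcal L$. It sends slices to leaves.

(b) By (O1), the orbit of $W$ in the Grassmann bundle is a finite analytic cover of $Z$. It carries a tautological invariant distribution $\mathcal D$. Let $A,A'\in\mathfrak g$ have values in $W$ at the base point, and let $X,X'$ be local sections of $\mathcal D$ with the same values there. At this point,
$$0=[A-X,A'-X']=[A,A']-[A,X']-[X,A']+[X,X'].$$
The first three terms on the right lie in $W$, by hypothesis and (O2). So the Frobenius tensor of $\mathcal D$ vanishes at this point, and by invariance everywhere. $\square$

We also need the real form of Cartan's classification (Guillemin, 1970; Morimoto & Tanaka, 1970; Shnider, 1970). It applies to linearly compact algebras, which include closed algebras of formal vector fields and their quotients by closed ideals.

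**Theorem 3** (Cartan's Classification). *Let $\mathfrak c$ be an infinite-dimensional, linearly compact real Lie algebra. Let $\mathfrak c_0$ be a maximal proper open subalgebra containing no nonzero ideal of $\mathfrak c$.*

*(a) The subalgebra $\mathfrak c_0$ is the only one with these properties.*

*(b) There is a simple nonabelian closed ideal $\mathfrak s$ of finite codimension that lies in every nonzero closed ideal.*

*(c) Realize $\mathfrak c$ transitively by formal vector fields with stabilizer $\mathfrak c_0$. In suitable formal coordinates on $\mathbb K^n$, with $\mathbb K=\mathbb R$ or $\mathbb C$, the ideal $\mathfrak s$ consists of all fields, all divergence-free fields, all Hamiltonian fields, or all contact fields over $\mathbb K$. If $n=1$, then $\mathfrak c=\mathfrak s$ consists of all fields.*

## B.2 AN EXTREMAL CASCADE

Call a foliation of $Z_j$ *vertical* if it is tangent to the fibers of $Z_j\to Z_{j-1}$. Let $E_j$ be a nonzero invariant vertical foliation of least rank $e_j$. Among all cascades, over all finite covers, take those of maximal length. Among these, choose one that minimizes $\sum_je_j$.

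Pulling back to a further finite cover preserves the length and does not increase any $e_j$. We may therefore assume that every $E_j$ is oriented. Words preserve this orientation, because they are products of flows.

A finite cover of $Z_j$ pulls back to a finite cover of $\tilde{\mathcal X}$. Extremality thus gives two properties on every finite cover of $Z_j$.

- **(M1)** An invariant vertical foliation with compact leaves is zero or the whole vertical bundle.
- **(M2)** A nonzero invariant vertical foliation has rank at least $e_j$.

Fix one step $\pi:Z\to B$, with block $(Y,\Gamma,\mathfrak l)$ and foliation $E$ of rank $e$. Fix $z_0\in Y$, and let $\mathcal L$ be its $E$-leaf.

**Lemma 2** (Splitting). *Let $\mathfrak g^z$ be the kernels of a $G$-equivariant analytic family of linear maps from $\mathfrak g$ to the fibers of a finite-rank vector bundle over $Z$. Then $z\mapsto\mathfrak g^z$ is either constant on $Y$ or an immersion on $Y$. In particular, it is constant on $Y$ if it is constant along $E$-leaves.*

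*Proof.* By transitivity, $\mathfrak g^z$ has constant finite codimension. By compactness, there are finite-dimensional subspaces $U\subset\mathfrak g$ with $U+\mathfrak g^z=\mathfrak g$ for all $z$. Each gives an analytic map
$$\phi_U(z):=(\pi(z),\,U\cap\mathfrak g^z)\in B\times\operatorname{Gr}(U).$$
Immersion means that some $\phi_U$ is an immersion.

The kernels of $d\phi_U$ decrease as $U$ grows. Their intersection $K$ is an invariant vertical distribution, so it has constant rank. By upper semicontinuity and compactness, $K=\ker d\phi_U$ everywhere for one $U$. Thus $K$ is a foliation whose leaves are the components of the level sets of $\phi_U$. These are compact, and (M1) applies. $\square$

Apply the lemma to $\mathfrak g^z=\{A\mid A(z)\in E(z)\}$, which is constant along leaves by (O2). A field in $\mathfrak l$ that is tangent to $E$ at one point of $Y$ is then tangent to $E$ on all of $Y$. Such fields form an ideal $\mathfrak i$, and
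$$\mathfrak l/\mathfrak i\longrightarrow T_yY/E(y)\quad\text{is an isomorphism for every }y\in Y.\tag{1}$$
In other words, $E|_Y$ is a *Lie foliation*.

## B.3 RANK ONE GIVES A SCALAR BLOCK

Suppose $e=1$. If $\dim Y=1$, then C3 is immediate, so let $n=\dim Y\ge2$. We use two facts about Lie foliations of closed manifolds.

- Their leaf closures are the fibers of a smooth fibration (Fedida, 1971).
- An oriented rank-one Lie foliation with dense leaves is smoothly conjugate to a linear foliation of a torus (Caron & Carrière, 1980; Carrière, 1984).

The closures of the $E$-leaves form an invariant vertical foliation of $Z$ with compact leaves. By (M1), $\mathcal L$ is dense in $Y$, so the second fact applies.

Let $\omega$ be the analytic $\mathfrak l/\mathfrak i$-valued one-form that inverts (1). In the linear model its coefficients are constant along leaves, hence constant, so $\omega$ is closed. The model also supplies a smooth closed one-form that is positive on $E$. Write it as a harmonic form for an analytic metric plus $d\psi$, and approximate $\psi$ in $C^1$ by an analytic function. This gives an analytic closed form $\eta$ that is positive on $E$. The closed coframe $(\omega,\eta)$ identifies $Y$ analytically with $\mathbb R^n/\Lambda$, and $E$ with the last coordinate direction.

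Every $\gamma\in\Gamma$ normalizes $\mathfrak l$ and $\mathfrak i$, so $\gamma^*\omega=T\omega$ for a constant matrix $T$. The map $M$ induced by $\gamma$ on $H_1(Y,\mathbb R)=\mathbb R^n$ therefore preserves the last axis. Its eigenvalue $\lambda$ on this axis is positive, since $\gamma$ preserves the orientation of $E$.

Entropy is at least the logarithm of the spectral radius on $H_1$ (Manning, 1975). Applying this to $\gamma^{\pm1}$ gives $\lambda=1$. The fixed space of $M$ is rational and contains a line that is dense in the torus. Hence $M=I$ and $T=I$, which is C3.

## B.4 A FINITE-DIMENSIONAL LEAF ALGEBRA GIVES C1 OR C2

Let $\mathfrak f$ consist of the restrictions to $\mathcal L$ of the fields in $\mathfrak g$ tangent to $\mathcal L$. Suppose $\dim\mathfrak f<\infty$.

The fields that vanish on the leaf through $z$ have finite codimension in $\mathfrak g$. By analyticity and transitivity, they are the kernel of the jet along that leaf at $z$, of one fixed order. Lemma 2 shows that a field vanishing on $\mathcal L$ vanishes on $Y$. Thus $\dim\mathfrak l<\infty$.

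Now apply Lemma 2 to $\mathfrak g^z=\{A\mid A(z)=0\}$. If this family is an immersion on $Y$, we have C1. If it is constant, then a basis of $\mathfrak l$ is a global frame of $Y$. In this frame $D\gamma$ is the constant matrix $\gamma_*$. As $Y$ has finite volume, $|\det\gamma_*|=1$, and $\gamma$ preserves the volume of the frame.

By Pesin's formula (Pesin, 1977), the entropy of this volume is the sum of $\log|\lambda|$ over the eigenvalues of $\gamma_*$ with $|\lambda|>1$. The entropy is zero, so all eigenvalues have modulus one. This is C2.

## B.5 THE REMAINING CASE HAS POSITIVE ENTROPY

Suppose $e\ge2$ and $\dim\mathfrak f=\infty$. Let $\hat{\mathfrak f}$ be the closure of $\mathfrak f$ among formal vector fields on $\mathcal L$ at $z_0$, and let $\hat{\mathfrak f}_0$ be the subalgebra of fields vanishing at $z_0$. By analyticity, $\hat{\mathfrak f}$ is infinite-dimensional. By transitivity, $\hat{\mathfrak f}_0$ has codimension $e$ and contains no nonzero ideal.

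**Lemma 3** (Primitivity). *The subalgebra $\hat{\mathfrak f}_0$ is maximal.*

*Proof.* Consider subalgebras $\mathfrak p\supset\hat{\mathfrak f}_0$. Each is determined by its space of values $\mathfrak p(z_0)\subset E(z_0)$, and $G_{z_0}$ permutes them. By Lemma 1(b) and (M2),
$$\text{if $\mathfrak p$ has finite orbit, then $\mathfrak p=\hat{\mathfrak f}_0$ or $\mathfrak p=\hat{\mathfrak f}$.}\tag{2}$$

Let $I(\mathfrak p)$ be the largest ideal of $\hat{\mathfrak f}$ inside $\mathfrak p$. It is closed. The subalgebras for which $I(\mathfrak p)$ has finite codimension are closed under finite intersections, so there is a least one. It is $G_{z_0}$-invariant and differs from $\hat{\mathfrak f}_0$, so by (2) it equals $\hat{\mathfrak f}$. Theorem 3 therefore applies to $\hat{\mathfrak f}/I(\mathfrak p)$ for every maximal proper $\mathfrak p$.

Let $\mathfrak p_1,\dots,\mathfrak p_q$ be distinct maximal proper subalgebras containing $\hat{\mathfrak f}_0$, and put $I_i=I(\mathfrak p_i)$. These ideals are distinct by Theorem 3(a), and none contains another by Theorem 3(b). For $i\ne j$, the image of $I_i$ in $\hat{\mathfrak f}/I_j$ is a nonzero closed ideal, so it contains the simple ideal of that quotient. Taking iterated brackets gives $\bigcap_{i\ne j}I_i\not\subset I_j$. This intersection is an ideal, so it is not contained in $\mathfrak p_j$ either.

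The successive intersections $\mathfrak p_1\cap\dots\cap\mathfrak p_j$ thus decrease strictly, and $q\le e$. So there are only finitely many maximal proper $\mathfrak p$, and (2) proves the lemma. $\square$

Theorem 3(c) now applies to $\hat{\mathfrak f}$. The case $n=1$, $\mathbb K=\mathbb R$ is excluded because $e\ge2$.

Suppose $n=1$ and $\mathbb K=\mathbb C$. The linear parts of $\hat{\mathfrak f}_0$ are the complex scalars, and $G_{z_0}$ normalizes them. It therefore preserves a conformal structure on $E(z_0)$, which extends to an invariant conformal structure on $E$. By (O2), $\mathfrak f$ consists of complete conformal fields on $\mathcal L$. Lift them to the universal cover, which is the sphere, the plane or the disc. Each of these has a finite-dimensional conformal group, a contradiction.

Hence $n\ge2$, and the next lemma completes the proof of $1\Rightarrow2$.

**Lemma 4** (Horseshoe). *If $n\ge2$, then some word has positive entropy.*

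*Proof.* The algebra $\hat{\mathfrak f}$ contains the divergence-free, Hamiltonian or contact algebra on $\mathbb K^n$. Let $(u,v)$ be the first two coordinates, taken to be a conjugate pair in the last two cases. In the contact case use the form $dz+\sum(u_i\,dv_i-v_i\,du_i)$. The following maps are products of time-one maps of fields in $\hat{\mathfrak f}_0$.

- The linear maps $T\oplus I$ with $T\in SL_2(\mathbb R)$.
- The shear $\Sigma$ given by $v\mapsto v+u^2$, together with $z\mapsto z-u^3/3$ in the contact case.
- A positive diagonal map $\Delta$ whose entries after the first two differ from $1$. In the three cases take, respectively, $\operatorname{diag}(2^{n-2},1,\frac12,\dots,\frac12)$, $\operatorname{diag}(1,1,2,\frac12,\dots,2,\frac12)$ and $\operatorname{diag}(2,\dots,2,4)$.

Truncate the formal coordinate change at order three to get analytic coordinates on $\mathcal L$. By (O3), each map above has the same 3-jet as the restriction to $\mathcal L$ of a word fixing $z_0$. Let $g$ and $w$ be such words for $D=\operatorname{diag}(2,\frac12)\oplus I$ and for $\Sigma$.

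Put $\rho=8^{-j}$ and let $\xi$ range over a bounded set. Direct calculation gives
$$\rho^{-1}D^{-j}\Sigma D^j(\rho\xi)=(\xi_1,\ \xi_2+\xi_1^2,\ \xi_3,\dots,\xi_n)+O(\rho),$$
and all intermediate points have norm $O(4^{-j})$. At these points $g^{\pm1}$ and $w$ differ from their models by $O(256^{-j})$. They are also 3-Lipschitz near the origin. Replacing all $2j+1$ maps therefore changes the endpoint by $O(9^j256^{-j})=o(\rho)$. The same estimates hold after complexifying the real coordinates. By Cauchy's estimate, $\rho^{-1}g^{-j}wg^j(\rho\,\cdot)$ converges in $C^1$ on bounded sets to the displayed shear.

Let $b$ be the product of the first two entries of $\Delta$, and let $\Delta'$ be its remaining part. Given $a\in\mathbb R$, choose $T$ so that
$$\Delta(T\oplus I)=\begin{pmatrix}a&1\\-b&0\end{pmatrix}\oplus\Delta',$$
and let $\ell$ be a word with this 3-jet. The rescalings of the words $\ell g^{-j}wg^j$ converge in $C^1$ on bounded sets to
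$$\Psi(u,v,\xi')=(u^2+au+v,\ -bu,\ \Delta'\xi').$$

With $x=u+a/2$, the real planar part is the Hénon recurrence
$$x_{t+1}=x_t^2-\kappa-bx_{t-1},\qquad\kappa=a^2/4-a(1+b)/2.$$
For fixed $b\ne0$ and large $\kappa$, it has a compact hyperbolic set conjugate to the full 2-shift (Devaney & Nitecki, 1979). Fix such an $a$. This set, placed at $\xi'=0$, is hyperbolic for $\Psi$ on $\mathbb K^n$: the matrix $\Delta'$ is hyperbolic, and for $\mathbb K=\mathbb C$ we complexify the splitting.

Hyperbolic sets persist, up to conjugacy, under small $C^1$ perturbations (Katok & Hasselblatt, 1995, Theorem 18.2.1). For large $j$, the word $\ell g^{-j}wg^j$ thus has entropy at least $\log2$. $\square$

# C PROOF OF THEOREM 2: FROM A CASCADE TO A SHALLOW NETWORK

## C.1 REDUCTION TO ONE BLOCK

Call a task *shallow* if, for some $q=\operatorname{poly}(k,m)$, a network of depth $O(\log^2(k+m))$ and polynomial size turns $2^{-q}$-approximate inputs into $2^{-m}$-approximate outputs. A bounded number of shallow tasks can be composed. Sums, products, minima and selections among polynomially many values take logarithmic depth. Complex numbers are stored as pairs.

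Embed all manifolds analytically in Euclidean spaces (Morrey, 1958), and extend maps to tubular neighborhoods by the nearest-point retraction. A fixed function that is analytic near a compact set can be evaluated there to $q$ bits in depth $O(\log q)$ and size $\operatorname{poly}(q)$. It suffices to select one of finitely many Taylor polynomials of degree $O(q)$.

Lift the input to $\tilde{\mathcal X}$ by one of finitely many local sections. We compute its trajectory in $Z_1,\dots,Z_\nu$ in turn, and finally project to $\mathcal X$.

Consider a step $Z\to B$ for which the base trajectory $(b_t)$ has been computed. By (O1), finitely many charts of $B$ carry analytic families of words $g_b$ that map $Y$ to the fiber over $b$. For each $t$, select a chart with $b_t$ in a fixed compact part of it. If $(z_t)$ is the trajectory in $Z$, the points $y_t:=g_{b_t}^{-1}(z_t)$ satisfy
$$y_t=\gamma_t(y_{t-1}),\qquad\gamma_t:=g_{b_t}^{-1}f_{\theta^t}g_{b_{t-1}}\big|_Y\in\Gamma.\tag{3}$$
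The maps $\gamma_t^{\pm1}$ belong to finitely many analytic families, with known parameters $(b_{t-1},\theta^t)$ in compact sets. They can therefore be evaluated to any polynomial number of bits in logarithmic depth.

It remains to show that solving (3) is shallow under each condition. Pad with identity maps so that $k=2^J$. The time intervals below are dyadic, and adjacent intervals share an endpoint.

## C.2 PROJECTIVE BLOCKS

**Lemma 5.** *Under C1, solving (3) is shallow.*

*Proof.* Plücker coordinates give an immersion $\iota$ of $Y$ into a projective space with $\iota\circ\gamma_t=M_t\iota$. Here $M_t$ is an exterior power of $(\gamma_t)_*$. These matrices depend analytically on the parameters, and they and their inverses are uniformly bounded.

Compute all products $M_t\cdots M_1$ by binary trees. Apply them to a representative of $\iota(y_0)$ and normalize. This yields every $\iota(y_t)$ with a loss of $O(k)$ bits.

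Finitely many analytic local left inverses of $\iota$, with values in $Y$, give a bounded list of candidates for each $y_t$. At least one is accurate. At time $0$ keep only $y_0$. Join a candidate $y$ at time $t-1$ to a candidate $y'$ at time $t$ if the computed value of $\gamma_t(y)$ is within $\eta$ of $y'$. Take the working error smaller than $\eta$ by a large constant factor.

Accurate candidates then form a path from $y_0$. Conversely, every path from $y_0$ stays within $C^k\eta$ of the true trajectory. Take $\eta=C^{-k}2^{-m}$. Find the reachable candidates by products of Boolean matrices of bounded size, and output one at each time. $\square$

## C.3 DISTAL BLOCKS

**Lemma 6.** *Under C2, solving (3) is shallow.*

*Proof.* A real linear group whose eigenvalues all have modulus one is, in some basis, block triangular with orthogonal diagonal blocks (Conze & Guivarc'h, 1974). A product of at most $k$ uniformly bounded elements of such a group has norm $\operatorname{poly}(k)$. Hence every composition of consecutive $\gamma_t$, extended by the retraction, has derivative at most $P=\operatorname{poly}(k)$ along $Y$.

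Let $\delta_t$ be the deviation of a complex trajectory from a real trajectory in $Y$. Variation of constants gives
$$|\delta_t|\le P|\delta_s|+CP\sum_{s\le i<t}|\delta_i|^2.$$
By induction, $|\delta_t|\le2P|\delta_s|$ whenever $|\delta_s|\le\rho:=c/(kP^2)$. All these compositions are therefore holomorphic and bounded on the complex $\rho$-neighborhood of $Y$.

Cover a real $c\rho$-neighborhood of $Y$ by polynomially many real cubes centered on $Y$, with sides a small constant multiple of $\rho$. On each cube, tensor Chebyshev interpolation of degree $M$ approximates every such composition to $O(2^{-M})$. It amplifies errors in the node values by at most $\operatorname{poly}(M)$.

For each dyadic interval, tabulate its composition at all nodes. The exact values lie in $Y$. We can thus obtain the table of a doubled interval by applying the interpolant of its second half to the table of its first half. Each of the $J$ levels has logarithmic depth and amplifies errors by $\operatorname{poly}(k,M)$. Finally, each $y_t$ is obtained from $y_0$ by at most $J+1$ interpolants. Polynomial choices of $M$ and of the working precision suffice. $\square$

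## C.4 SCALAR BLOCKS

Under C3, choose lifts of the $\gamma_t$ with uniformly bounded displacement, locally analytically in the parameters, and lift $y_0$ to a bounded set. The first $n-1$ coordinates of the lifted trajectory are prefix sums of size $O(k)$. Once they are known, the last coordinate obeys a recurrence of the kind treated below. Periodic functions at arguments of size $O(k)$ are evaluated after subtracting a nearby lattice point, selected among polynomially many. The next lemma therefore completes the proof of $2\Rightarrow3$.

**Lemma 7** (Scalar Recurrences). *Let $\varphi_1,\dots,\varphi_k$ be increasing bijections of $\mathbb R$. Suppose that all $\varphi_t^{\pm1}$ extend holomorphically to a fixed horizontal strip, with uniformly bounded displacement. Suppose that, at arguments of size $O(k)$, they can be evaluated to $q$ bits in depth $O(\log(k+q))$ and size $\operatorname{poly}(k,q)$. Then computing the trajectory of a bounded real input is shallow.*

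*Proof.* On a narrower strip $\Omega$, the maps $\varphi_t^{\pm1}$ are uniformly bi-Lipschitz and have bounded second derivatives. An *orbit* on an interval $I$ is a sequence $(z_t)_{t\in I}$ in $\Omega$ with $z_t=\varphi_t(z_{t-1})$. Any one of its terms determines it.

The required trajectory lies in $[-R,R]$ with $R=O(k)$. Put $\rho=c/k$ with $c$ small. For $0\le j\le J+1$, let $K_j$ be the set of complex points within $10\rho(J+1-j)$ of $[-R,R]$. These sets decrease in $j$ and lie well inside $\Omega$.

*Step 1: the time of greatest expansion.* Let $(z_t)_{t\in I}$ be an orbit in $K_{j+1}$. Choose $\tau\in I$ maximizing $|\partial z_\tau/\partial z_{\min I}|$. Then $A_t:=\partial z_t/\partial z_\tau$ satisfies
$$C^{-k}\le|A_t|\le1\qquad(t\in I),$$
both before and after $\tau$. We claim that for $|\zeta-z_\tau|\le3\rho$, the orbit $\phi_t(\zeta)$ with $\phi_\tau(\zeta)=\zeta$ exists on $I$ and satisfies
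$$\phi_t(\zeta)-z_t=A_t(\zeta-z_\tau)e^{\beta_t(\zeta)},\qquad|\beta_t|\le\tfrac18,\tag{4}$$
with $\beta_t$ holomorphic.

One step, forward or backward, multiplies a deviation $\delta$ by the derivative at the reference point and by a factor $1+O(|\delta|)$. While (4) holds, the deviations are at most $4\rho$. The accumulated logarithm of these factors is thus $O(k\rho)$, which is at most $1/8$ for small $c$. Induction outward from $\tau$ proves the claim. In particular, all these orbits lie in $K_j$.

*Step 2: recovery from any one term.* Let $\mathcal G$ be a fixed $\rho/8$-net of $K_0$ of polynomial size, and let $\omega=e^{2\pi i/M}$ with $M\ge2$. The *nodes* are the points $g+\rho\omega^l$ with $g\in\mathcal G$ and $0\le l<M$. Choose $g$ within $\rho/8$ of $z_\tau$, and put $\zeta_l=g+\rho\omega^l$. For $s,t\in I$ define
$$c_l:=\frac{\omega^l}{\phi_s(\zeta_l)-z_s},\qquad\hat z_t:=\frac{\sum_lc_l\,\phi_t(\zeta_l)}{\sum_lc_l}.\tag{5}$$

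By (4),
$$\rho A_sc_l=\frac{\rho\omega^l}{\zeta_l-z_\tau}\,e^{-\beta_s(\zeta_l)}.$$
This is within $1/2$ of $1$, so $|\sum_lc_l|\ge M/(2\rho|A_s|)$. Also,
$$\sum_lc_l(\phi_t(\zeta_l)-z_t)=\frac{A_t}{A_s}\sum_l\omega^le^{\beta_t(\zeta_l)-\beta_s(\zeta_l)}.$$
The exponential is holomorphic and bounded by $2$ on $|\zeta-g|\le2\rho$. In its Taylor series at $g$, only the degrees $M-1,2M-1,\dots$ survive the sum over $l$. By Cauchy's estimate, the last sum has modulus at most $8M2^{-M}$. Therefore
$$|\hat z_t-z_t|\le16\rho\,2^{-M}.$$
The denominators in $c_l$ have modulus at least $\rho C^{-k}/2$. So errors $\varepsilon\le e^{-Ck}$ in $z_s$ and in the values $\phi_t(\zeta_l)$ change (5) by at most $e^{Ck}\varepsilon$.

*Step 3: tables and queries.* A *table* for an interval $I$ of length $2^j$ lists a sequence indexed by $I$ for every $\tau\in I$ and every node $\zeta$. We require this sequence to be $\varepsilon_j$-close to the orbit through $\zeta$ at time $\tau$, whenever that orbit exists on $I$ and lies in $K_j$. All other entries may be arbitrary.

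A *query* gives a time $s\in I$ and an $\varepsilon_j$-approximation $\tilde z$ to the term $z_s$ of an orbit in $K_{j+1}$. It asks for the whole orbit on $I$. To answer it, evaluate (5) from the table for all pairs $(\tau,g)$ in parallel. Discard the candidates that leave $\Omega\cap\{|\operatorname{Re}z|\le R+1\}$. Among the rest, select the least computed value of the defect
$$\|\hat z_s-\tilde z\|_1+\sum_t\|\varphi_t(\hat z_{t-1})-\hat z_t\|_1,\qquad\|z\|_1:=|\operatorname{Re}z|+|\operatorname{Im}z|.$$
Here the maps are evaluated with error at most $2^{-M}$.

By Steps 1 and 2, some candidate has defect at most $e^{Ck}(\varepsilon_j+2^{-M})$. By the bi-Lipschitz property, a candidate of defect $\eta$ is within $C^k(\eta+\varepsilon_j)$ of the true orbit. The query is thus answered with error
$$\varepsilon_{j+1}:=e^{Ck}(\varepsilon_j+2^{-M}),$$
whatever the arbitrary entries contain. It takes depth $O(\log(k+M))$ and polynomial size.

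*Step 4: doubling.* Tables for intervals of length one are computed directly, with $\varepsilon_0=2^{-M}$. To fill the entry $(\tau,\zeta)$ of a doubled interval, read that entry in the table of a half containing $\tau$. Then query the other half at the shared endpoint. If the true orbit lies in $K_{j+1}$, the result has error at most $\varepsilon_{j+1}$, as required.

After $J$ levels, one query at time $0$ returns the trajectory in $K_{J+1}=[-R,R]$. Its error is at most $e^{Ck(J+1)}2^{-M}$. Taking $M=O(m+k(J+1))$ proves the lemma. $\square$

# D PROOF OF THEOREM 1 AND COROLLARY 1

Appendices B and C together prove Theorem 1(A). The remaining statements follow from one count.

**Lemma 8.** *In an arithmetic network with $p$ inputs, size $S$ and depth $D$, the vector of signs of all gate values takes at most $(CS2^D)^{pD}$ values.*

*Proof.* Proceed level by level. Once the signs at earlier levels are fixed, each gate at the current level is a fixed rational function. Its numerator and denominator have degree at most $2^D$. A family of $s$ polynomials of degree at most $\Delta$ in $p$ variables has at most $(Cs\Delta)^p$ sign patterns, zeros included (Warren, 1968; Goldberg & Jerrum, 1995). Multiply over the $D$ levels. $\square$

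*Proof of Theorem 1(B).* Let $u$ be a word of length $\ell$ with positive entropy. By the variational principle, it has an invariant probability measure $\mu$ of positive entropy. Take a sufficiently fine cubical grid, shifted so that its walls are $\mu$-null. The induced finite partition $\xi$ of $\mathcal X$ has $\alpha:=h_\mu(u,\xi)>0$. Put $n=\lfloor k/\ell\rfloor$. For $x\sim\mu$, the sequence of cells of $u(x),\dots,u^n(x)$ has Shannon entropy at least $n\alpha$.

Every coordinate of $u^j$ with $j\le n$ belongs to $\mathcal H_k$. Suppose that each is within $\delta$ in $L^1(\mu)$ of a network of depth at most $D$, and assemble these networks into maps $\Phi_j$. By Markov's inequality and invariance of $\mu$, the probability that $\Phi_j(x)$ and $u^j(x)$ lie in different cells is at most
$$p\sqrt\delta+\mu\{x\mid x\text{ is within }\sqrt\delta\text{ of a wall}\}.$$
This tends to zero with $\delta$, uniformly in $j$. Give one common label to all grid cells that miss $\mathcal X$. By Fano's inequality, we can fix $\delta$ so that the cell of $u^j(x)$ has conditional entropy at most $\alpha/2$ given the label of $\Phi_j(x)$. The labels of $(\Phi_j(x))_{j\le n}$ then take at least $e^{n\alpha/2}$ values.

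After deleting unused gates, each scalar network has at most $2^{D+1}$ gates. Appending comparisons with the walls gives one network of depth $D+2$ and size $O(n2^D)$, whose signs determine all the labels. Lemma 8 yields
$$n\alpha/2\le C(D+2)(D+\log n).$$
Hence $D>c\sqrt k$ for large $k$, which proves (B). $\square$

Since $\log^2k=o(\sqrt k)$, the conclusions of (A) and (B) are incompatible. This gives $3\Rightarrow1$ in Theorem 2.

*Proof of Corollary 1.* If some word has positive entropy, then repeating it gives the second alternative. Otherwise, fix the weights in the network of Theorem 1(A), and use accuracy $\varepsilon/4$. Compare all outputs with a grid whose cells have diameter at most $\varepsilon/4$. Inputs with the same sign vector are within $\varepsilon$ in $d_{\boldsymbol\theta}$. The resulting network has size $\operatorname{poly}(k/\varepsilon)$ and depth $O(\log^2(k/\varepsilon))$, so Lemma 8 gives the first alternative. $\square$
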